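\documentclass[journal]{IEEEtran}
\usepackage{float}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithmic}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\sdft}{\operatorname{\mathbf{sdft}}}
\newcommand{\sdct}{\operatorname{\mathbf{sdct}}}
\newcommand{\dctiv}{\operatorname{\mathbf{dctIV}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Type-IV DCT, DST, and MDCT algorithms with\\
lower exact operation counts at power-of-two sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We lower the exact number of real additions and multiplications needed for the type-IV discrete cosine transform (DCT-IV) of power-of-two size $N$. The new count is given in closed form. It is smaller than that of Shao and Johnson for $N=4$ and for every $N\ge16$, and equal to it for $N=8$. Its leading term is $\frac{119}{64}N\log_2N$, where their coefficient is $\frac{17}{9}$ and the Fourier algorithm of Alman and Rao yields $\frac{15}{8}$. The main ingredient is a rescaled radix-4 step that uses a tangent for two of its twiddle factors and a real secant for the third. The same savings hold for the DST-IV, the MDCT and its inverse, and a by-product is a 32-point complex DFT in 452 operations instead of 456. These are bounds for given sizes: for sufficiently large $N$, recent $O(N\sqrt{\log N})$ circuits are smaller. We prove an $O(\log N)$ rounding-error bound only for a variant with coefficient $\frac{119}{64}+\varepsilon$, and with a very large constant depending on $\varepsilon$.
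\end{abstract}

\section{Introduction}

In this paper, we reduce the exact number of real additions and multiplications (\emph{flops}) used to compute the type-IV discrete cosine transform
\begin{equation}
C_k^{\mathrm{IV}}=\sum_{j=0}^{N-1}x_j\cos\left[\frac{\pi}{N}\left(j+\frac12\right)\left(k+\frac12\right)\right],
\label{eq:dctiv}
\end{equation}
$0\le k<N$, when $N$ is a power of two. The classical algorithms need $2N\log_2N+N$ flops \cite{Wang85,Chan90,Kok97}. Shao and Johnson \cite{SJ} brought this down to
\begin{multline}
F_{\mathrm{SJ}}(N)=\frac{17}{9}N\log_2N+\frac{31}{27}N\\
+(-1)^{\log_2N}\left(\frac29\log_2N-\frac{4}{27}\right),
\label{eq:sj}
\end{multline}
and we know of no lower published exact count. For $N\ge16$, the recursive algorithm described here takes
\begin{equation}
F(N)=\frac{119}{64}N\log_2N+
\begin{cases}
\frac98N-\frac14\sqrt N, & \log_2N\text{ even},\\[2pt]
\frac{77}{64}N, & \log_2N\text{ odd}
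\end{cases}
\label{eq:main}
\end{equation}
flops, which is strictly less than eq.~(\ref{eq:sj}) at each such size. It also computes the 4-point transform in 19 flops instead of 20. At $N=8$ it only ties the earlier count. Table~\ref{tab:counts} lists the values. As in \cite{SJ}, constants are precomputed, and sign changes and data movement are not counted. Every other multiplication is counted, including multiplication by $\frac12$.

\begin{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Classical & Shao--Johnson & This paper\\
\hline\hline
4 & 20 & 20 & 19\\ \hline
8 & 56 & 54 & 54\\ \hline
16 & 144 & 140 & 136\\ \hline
32 & 352 & 338 & 336\\ \hline
64 & 832 & 800 & 784\\ \hline
128 & 1920 & 1838 & 1820\\ \hline
256 & 4352 & 4164 & 4092\\ \hline
512 & 9728 & 9290 & 9184\\ \hline
1024 & 21504 & 20520 & 20184\\ \hline
2048 & 47104 & 44902 & 44352\\ \hline
4096 & 102400 & 97548 & 95984\\ \hline
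\end{tabular}
\vspace{4pt}
\caption{\label{tab:counts}Real additions plus multiplications for the DCT-IV}
\end{table}

The type-IV sine transform (DST-IV) and the inverse modified DCT then also take $F(N)$ flops, and the modified DCT (MDCT) takes $F(N)+N$. If each output may carry its own scale factor, the DCT-IV takes $F(N)-N$.

Equation~(\ref{eq:sj}) was derived from the rescaled split-radix algorithm for the discrete Fourier transform (DFT), which originates with Van Buskirk and has leading term $\frac{34}{9}N\log_2N$ \cite{Johnson07,Lundy07,Bernstein07}. That coefficient was later reduced to $3.76875$ by Sergeev \cite{Sergeev17} and to $\frac{15}{4}$ by Alman and Rao \cite{AR}. A DFT coefficient is halved in passing to the DCT-IV, so the last result gives $\frac{15}{8}=1.875$, against our $\frac{119}{64}=1.859375$. In the other direction, our algorithm gives a complex DFT with coefficient $\frac{119}{32}=3.71875$, and its savings over \cite{Johnson07} start at length 32.

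In 2026 the order of growth itself was lowered, beginning with work of OpenAI \cite{OpenAI26}. The DFT is now known to have circuits of size $O(N\sqrt{\log N})$. This result is due to Alman and matches a lower bound of OpenAI; see Ye \cite[Theorem~14.2 and Sec.~14.3]{Ye26} for the history and a refinement. The upper bound passes to the DCT-IV, so eq.~(\ref{eq:main}) is \emph{not} the best bound once $N$ is large enough, and we claim no improvement in order of growth. Those bounds are stated with unspecified constants, however, and we know of no concrete size at which they have been shown to beat eq.~(\ref{eq:sj}). Our subject is the question raised in \cite{SJ}, namely how few flops suffice at a given $N$.

The algorithm is assembled from known devices: the tangent rescaling just mentioned, the real twiddle factors of Rader and Brenner \cite{Rader76} and Lee \cite{Lee84}, and two ideas of Alman and Rao. The savings come from two observations about how these fit together. First, in a rescaled radix-4 step, the real multiplication of the Rader--Brenner method merges with one that the rescaling needs anyway. This alone gives the coefficient $\frac{15}{8}$, and it accounts for all the savings up to $N=64$. Second, Alman and Rao's circuit for the $8\times8$ Hadamard matrix can be applied to two postponed layers of additions together with one ordinary butterfly layer, where they use three postponed layers. This removes a further $\frac1{64}$.

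Real twiddle factors have a numerical price, because they involve division by cosines as small as about $1/N$. The algorithm of \cite{Chan90} shares this feature, and its poor accuracy is noted in \cite{SJ}. We therefore do not claim that the algorithm behind eq.~(\ref{eq:main}) is as accurate as Shao and Johnson's. We show separately that their count can be beaten while keeping an $O(\log N)$ error bound, with any coefficient above $\frac{119}{64}$, although the constant in that bound is very large.

Section~\ref{sec:review} reviews the borrowed techniques. Section~\ref{sec:dctiv} reduces the DCT-IV to two scaled subtransforms, and Sec.~\ref{sec:sub} derives algorithms for them. The flops are counted in Sec.~\ref{sec:counts}, and rounding errors are treated in Sec.~\ref{sec:accuracy}. The remaining sections turn to the DST-IV, the MDCT and the DFT, and to some open questions.

\section{Review of earlier techniques\label{sec:review}}

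\subsection{Tangents and secants}

Multiplying a complex number by a twiddle factor $e^{i\theta}$ takes six flops, but multiplying it by $1+i\tan\theta$ takes four. The rescaled split-radix FFT uses the second form and lets the omitted factor $\cos\theta$ become part of the scale of the output \cite{Johnson07,Lundy07}. In the conjugate-pair decomposition \cite{Kamar89}, the inputs with indices $4j+1$ and $4j-1$ have twiddle factors $e^{\pm i\theta}$, so one scale serves both.

The method of Rader and Brenner \cite{Rader76}, in its secant form, rests on the identity
\[
e^{i\psi/2}=\frac{1+e^{i\psi}}{2\cos(\psi/2)}.
\]
If $\psi$ is the frequency variable of a subtransform, the numerator is applied by adding neighboring inputs, and only a real multiplication is left. The counterparts for cosine transforms are in \cite{Lee84,Chan90}.

\subsection{The Hadamard circuit of Alman and Rao\label{sub:hadamard}}

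Define the Hadamard matrix $H_h$ of order $2^h$ by
\begin{equation}
H_0=(1),\qquad H_{h+1}=\begin{pmatrix}H_h&H_h\\H_h&-H_h\end{pmatrix}.
\label{eq:H}
\end{equation}
Alman and Rao \cite{AR} observed that the sum and difference of a conjugate pair commute with the recursive calls, so that the additions from several levels can be collected into Hadamard matrices. They also showed that a suitably scaled $H_3$ takes 23 flops instead of 24. We use that circuit in the following form.

Let $u=(u_0,\dots,u_3)^T$ and $v=(v_0,\dots,v_3)^T$ be real, and suppose that we are given $u_0/2$, $u_1$, $u_2$, $u_3$ and $v$. Compute
\begin{equation}
\begin{gathered}
e=v_0+v_1,\quad f=v_2+v_3,\quad\sigma=e+f,\\
\tau=\tfrac12(u_1+u_2+u_3+\sigma),\\
g=u_0/2+\tau,\quad d=u_0/2-\tau,\\
d_j=d+u_j\quad(j=1,2,3).
\end{gathered}
\label{eq:ar1}
\end{equation}
Then $\frac12H_2(u+v)$ and $\frac12H_2(u-v)$ are, respectively,
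\begin{equation}
\begin{pmatrix}g\\d_2+v_0+v_2\\d_1+e\\d_3+v_0+v_3\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}g-\sigma\\d_2+v_1+v_3\\d_1+f\\d_3+v_1+v_2\end{pmatrix}.
\label{eq:ar2}
\end{equation}
To check this, note that $g$ is half the sum of all eight entries of $u$ and $v$, which gives the top row. The numbers $d_2,d_1,d_3$ are the last three entries of $\frac12H_2u$, each diminished by $\sigma/2$. The pair of $v$'s added to each of them equals $\sigma/2$ plus (on the left) or minus (on the right) the corresponding entry of $\frac12H_2v$. Equations~(\ref{eq:ar1}) and (\ref{eq:ar2}) contain 11 additions each, and there is one halving, for a total of 23 flops.

\section{Fast DCT-IV from scaled subtransforms\label{sec:dctiv}}

\subsection{The two subtransforms}

For a power of two $n$, let $\Phi_n$ be the set of the $n$ angles $\varphi$, taken modulo $2\pi$, that satisfy $e^{in\varphi}=i$. For a real vector $y$, a complex vector $z$ and $\varphi\in\Phi_n$, put
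\begin{equation}
C(\varphi)=\sum_{j=0}^{n-1}y_j\cos j\varphi,\qquad
Z(\varphi)=\sum_{j=0}^{n-1}z_je^{ij\varphi}.
\label{eq:CZ}
\end{equation}
The elements of $\Phi_n$ are $(-1)^k(2k+1)\pi/(2n)$ for $0\le k<n$, so $C$ is the usual DCT-III. We call $Z$ the \emph{shifted DFT}, since its frequencies are displaced by a quarter of their spacing. For $\varphi\in\Phi_n$ and any real $\xi$ we have
\begin{equation}
\cos n\varphi=0,\qquad\cos(n\varphi-\xi)=\sin\xi.
\label{eq:reflect}
\end{equation}

In Sec.~\ref{sec:sub} we construct, for $n$ a power of \emph{four}, a routine $\sdct_n$ that returns $C(\varphi)/s^C_n(\varphi)$ and a routine $\sdft^0_n$ that returns $Z(\varphi)/s^0_n(\varphi)$. The scale factors are positive and independent of the data. Denote the flop counts of these routines by $T_C(n)$ and $T_0(n)$. Since either $N$ or $N/2$ is a power of four, one of the two reductions below always applies. In both we write
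\[
\varphi_k=(-1)^k\frac{(2k+1)\pi}{2N}\in\Phi_N,
\]
so that $C_k^{\mathrm{IV}}=\sum_jx_j\cos[(j+\frac12)\varphi_k]$.

\subsection{DCT-IV from DCT-III}

Let $y_0=x_0$ and $y_j=x_j+x_{j-1}$ for $0<j<N$. We have
\[
2\cos(\varphi/2)\cos[(j+\tfrac12)\varphi]=\cos j\varphi+\cos(j+1)\varphi .
\]
Since $\cos N\varphi_k=0$ and $|\varphi_k|<\pi$, summing over $j$ gives
\begin{equation}
C_k^{\mathrm{IV}}=\frac{C(\varphi_k)}{2\cos(\varphi_k/2)}.
\label{eq:viaIII}
\end{equation}
This is the reduction of \cite{Lee84,Chan90}. The scale of $\sdct_N$ is removed by the same multiplication that performs the division. With the $N-1$ additions that form $y$, the cost is
\begin{equation}
F(N)=T_C(N)+2N-1\qquad(\log_2N\text{ even}).
\label{eq:Feven}
\end{equation}

\subsection{DCT-IV from the shifted DFT}

For $N\ge2$, let $z_j=x_{2j}-ix_{N-1-2j}$ for $0\le j<N/2$. With $\xi=(2j+\frac12)\varphi_k$, the real part of $z_je^{i\xi}$ is $x_{2j}\cos\xi+x_{N-1-2j}\sin\xi$. By eq.~(\ref{eq:reflect}), these are the terms of $C_k^{\mathrm{IV}}$ with indices $2j$ and $N-1-2j$. As $2\varphi_k\in\Phi_{N/2}$, we obtain the familiar half-length formula \cite{Duhamel91}
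\begin{equation}
C_k^{\mathrm{IV}}=\Re\left[e^{i\varphi_k/2}Z(2\varphi_k)\right].
\label{eq:viaZ}
\end{equation}
Each output takes two multiplications and one addition, and the scale is again absorbed in the constants. Thus
\begin{equation}
F(N)=T_0(N/2)+3N\qquad(\log_2N\text{ odd}).
\label{eq:Fodd}
\end{equation}

Algorithm~\ref{alg:dctiv} combines the two cases. In either case, if the outputs may be scaled individually, one final constant per output can be made equal to $1$, which saves $N$ flops.

\begin{algorithm}
\begin{algorithmic}
\item[\textbf{function}] $C^{\mathrm{IV}}\leftarrow\dctiv_N(x)$:
\IF{$\log_2N$ is even}
\STATE $y_0\leftarrow x_0$;\quad $y_j\leftarrow x_j+x_{j-1}$ for $0<j<N$
\STATE $\hat C\leftarrow\sdct_N(y)$
\STATE $C^{\mathrm{IV}}_k\leftarrow\dfrac{s^C_N(\varphi_k)}{2\cos(\varphi_k/2)}\,\hat C(\varphi_k)$ for all $k$
\ELSE
\STATE $z_j\leftarrow x_{2j}-ix_{N-1-2j}$ for $0\le j<N/2$
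\STATE $\hat Z\leftarrow\sdft^0_{N/2}(z)$
\STATE $C^{\mathrm{IV}}_k\leftarrow\Re\bigl[e^{i\varphi_k/2}s^0_{N/2}(2\varphi_k)\hat Z(2\varphi_k)\bigr]$ for all $k$
\ENDIF
\end{algorithmic}
\caption{\label{alg:dctiv}DCT-IV of power-of-two size $N$. Hats mark scaled quantities.}
\end{algorithm}

\section{Scaled subtransforms from a new radix-4 step\label{sec:sub}}

Throughout this section $n$ is a power of four.

\subsection{Radix-4 decompositions}

For $n\ge4$, we show that both transforms in eq.~(\ref{eq:CZ}) have the form
\begin{multline}
X(\varphi)=A(4\varphi)+\frac{B(4\varphi)}{2\cos2\varphi}\\
+P(4\varphi)\cos\varphi+Q(4\varphi)\sin\varphi,
\label{eq:form}
\end{multline}
where $A,B,P,Q$ come from transforms of size $n/4$. Note that $4\varphi\in\Phi_{n/4}$. Also $\cos2\varphi\ne0$, since otherwise $e^{4i\varphi}=-1$ and $e^{in\varphi}$ would be real.

For the shifted DFT, extend the input to all integer indices by $z_{j+n}=-iz_j$. This takes no flops, and it makes $z_je^{ij\varphi}$ periodic in $j$ with period $n$. The four sequences
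\begin{equation}
a_j=z_{4j},\quad b_j=z_{4j+2}+z_{4j-2},\quad z^\pm_j=z_{4j\pm1}
\label{eq:splitZ}
\end{equation}
obey the same rule with $n/4$ in place of $n$. Let $A,B,Z^\pm$ be their shifted DFTs.

The terms of $Z(\varphi)$ with index divisible by four sum to $A(4\varphi)$. Let $Y$ be the sum of the terms with index congruent to $2$ modulo $4$. By periodicity,
\[
\sum_{j=0}^{n/4-1}z_{4j\pm2}\,e^{4ij\varphi}=e^{\mp2i\varphi}Y,
\]
and hence $B(4\varphi)=2Y\cos2\varphi$. The terms of odd index sum to $e^{i\varphi}Z^+(4\varphi)+e^{-i\varphi}Z^-(4\varphi)$. Therefore $X=Z$ satisfies eq.~(\ref{eq:form}) with
\begin{equation}
P=Z^++Z^-,\qquad Q=i(Z^+-Z^-).
\label{eq:PQ}
\end{equation}

For the DCT-III, define for $0\le j<n/4$
\begin{equation}
\begin{gathered}
a_j=y_{4j},\qquad z_j=y_{4j+1}-iy_{n-1-4j},\\
b_0=y_2,\qquad b_j=y_{4j+2}+y_{4j-2}\quad(j>0).
\end{gathered}
\label{eq:splitC}
\end{equation}
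Let $A$ and $B$ be the DCT-IIIs of $a$ and $b$, and let $Z$ be the shifted DFT of $z$. The terms of $C(\varphi)$ with index divisible by four again sum to $A(4\varphi)$. The identity
\[
2\cos2\varphi\,\cos(4j+2)\varphi=\cos4j\varphi+\cos(4j+4)\varphi,
\]
together with $\cos n\varphi=0$, shows that those with index congruent to $2$ sum to $B(4\varphi)/(2\cos2\varphi)$. By eq.~(\ref{eq:reflect}) with $\xi=(4j+1)\varphi$, those of odd index sum to $\Re[e^{i\varphi}Z(4\varphi)]$. Therefore $X=C$ satisfies eq.~(\ref{eq:form}) with $P=\Re Z$ and $Q=-\Im Z$.

\subsection{The scaled butterfly}

Each $\varphi\in\Phi_n$ is congruent modulo $\pi/2$ to a unique $\theta$ with $|\theta|<\pi/4$; the endpoints are excluded because $\cos2\varphi\ne0$. Let $\Theta_n$ be the set of these $n/4$ angles. Then $\Phi_n$ is divided into the groups $\{\theta+\ell\pi/2:\ell=0,1,2,3\}$ with $\theta\in\Theta_n$, and the four outputs in a group use the same values of $A,B,P,Q$, namely those at $4\theta$.

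Suppose that these values are available in the scaled form
\[
\hat A=A/\rho,\quad\hat B=B/\rho,\quad\hat P=P/\rho',\quad\hat Q=Q/\rho',
\]
where $\rho,\rho'>0$ are known in advance. With the real constants
\[
\alpha=\frac{\rho}{\rho'\cos\theta},\qquad\beta=\frac{\alpha}{2\cos2\theta},\qquad t=\tan\theta,
\]
compute first
\begin{equation}
u^\pm=\alpha\hat A\pm\beta\hat B,\quad v^+=\hat P+t\hat Q,\quad v^-=\hat Q-t\hat P,
\label{eq:bf1}
\end{equation}
and then
\begin{equation}
\begin{aligned}
\hat X(\theta)&=u^++v^+,&\hat X(\theta+\tfrac\pi2)&=u^-+v^-,\\
\hat X(\theta+\pi)&=u^+-v^+,&\hat X(\theta+\tfrac{3\pi}2)&=u^--v^-.
\end{aligned}
\label{eq:bf2}
\end{equation}
Adding $\pi/2$ to $\varphi$ negates $\cos2\varphi$ and turns $(\cos\varphi,\sin\varphi)$ into $(-\sin\varphi,\cos\varphi)$. Comparison with eq.~(\ref{eq:form}) thus shows that, at all four angles,
\begin{equation}
\hat X=\frac{X}{\rho'\cos\theta}.
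\label{eq:bfscale}
\end{equation}

The butterfly has four multiplications by real constants and eight additions. It costs 12 flops on real data and 24 on complex data. The secant adds no multiplication, since $\hat B$ must be brought to the new scale in any case.

\subsection{New shifted-DFT algorithm}

Following the idea of \cite{AR}, we do not form the sum and difference in eq.~(\ref{eq:PQ}) at once, but hand them to the recursive call. This leads to three mutually recursive routines $\sdft^h_n$, for $h=0,1,2$. Routine $h$ takes a list of $2^h$ complex sequences of length $n$. If their shifted DFTs are $Z_0,\dots,Z_{2^h-1}$, it is to return
\begin{equation}
\frac{1}{s^h_n(\varphi)}\,H_h\bigl(Z_0(\varphi),\dots,Z_{2^h-1}(\varphi)\bigr)^T
\label{eq:spec}
\end{equation}
for every $\varphi\in\Phi_n$. The scales are $s^h_1=1$ and, for $n\ge4$ and $\varphi$ in the group of $\theta$,
\begin{equation}
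\begin{aligned}
s^h_n(\varphi)&=s^{h+1}_{n/4}(4\theta)\cos\theta\qquad(h=0,1),\\
s^2_n(\varphi)&=2s^0_n(\varphi).
\end{aligned}
\label{eq:scales}
\end{equation}
The routines are given in Algorithm~\ref{alg:sdft}. For $n=1$ we have $Z=z_0$, and they simply apply $H_h$ by the recursion (\ref{eq:H}).

\begin{algorithm}
\begin{algorithmic}
\item[\textbf{function}] $\hat X\leftarrow\sdft^h_n(z)$, for $h=0,1$:
\STATE form $a,b,z^+,z^-$ by eq.~(\ref{eq:splitZ}) for each sequence
\STATE $\hat A\leftarrow\sdft^h_{n/4}(a)$;\quad $\hat B\leftarrow\sdft^h_{n/4}(b)$
\STATE $(\hat P,\hat V)\leftarrow\sdft^{h+1}_{n/4}(z^+,z^-)$;\quad $\hat Q\leftarrow i\hat V$
\FOR{$\theta\in\Theta_n$}
\STATE apply eqs.~(\ref{eq:bf1}--\ref{eq:bf2}) at each of the $2^h$ list positions, with $\rho=s^h_{n/4}(4\theta)$ and $\rho'=s^{h+1}_{n/4}(4\theta)$
\ENDFOR
\vskip 4pt
\item[\textbf{function}] $\hat X\leftarrow\sdft^2_n(z)$:
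\FOR{$r=0$ to $3$}
\STATE run $\sdft^0_n$ on sequence $r$, but in its outermost butterflies omit eq.~(\ref{eq:bf2}) and, if $r=0$, use the constants $\alpha/2,\beta/2$ in place of $\alpha,\beta$
\ENDFOR
\FOR{$\theta\in\Theta_n$}
\STATE $\hat X(\theta),\ \hat X(\theta+\pi)\leftarrow\frac12H_2(u^+\pm v^+)$
\STATE $\hat X(\theta+\frac\pi2),\ \hat X(\theta+\frac{3\pi}2)\leftarrow\frac12H_2(u^-\pm v^-)$
\STATE \COMMENT{both by eqs.~(\ref{eq:ar1}--\ref{eq:ar2}), on real and imaginary parts}
\ENDFOR
\end{algorithmic}
\caption{\label{alg:sdft}Scaled shifted DFT for $n\ge4$. The argument is a list of $2^h$ sequences, and $(z^+,z^-)$ is the concatenation of two lists. In the second routine, $u^\pm$ and $v^\pm$ are vectors indexed by $r$.}
\end{algorithm}

We verify eq.~(\ref{eq:spec}) by induction on $n$. Let $h\le1$. The coefficients in eq.~(\ref{eq:form}) are the same for every sequence in the list, so that equation remains true when $H_h$ is applied across the list to each of $X,A,B,P,Q$. The first two recursive calls return $H_hA/\rho$ and $H_hB/\rho$. By eq.~(\ref{eq:H}), the two halves of the result of the third call are $H_h(Z^++Z^-)/\rho'$ and $H_h(Z^+-Z^-)/\rho'$. In view of eq.~(\ref{eq:PQ}), the butterflies receive the inputs they require. Equations~(\ref{eq:bfscale}) and (\ref{eq:scales}) now give eq.~(\ref{eq:spec}).

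Next let $h=2$, and fix $\theta$. Write $u^\pm_r,v^\pm_r$ for the values (\ref{eq:bf1}) that the unmodified $\sdft^0_n$ would compute from sequence $r$. By the case just proved, their sums and differences (\ref{eq:bf2}) are the four values of $Z_r/s^0_n$ in the group of $\theta$. The modified runs supply the same quantities, except that $u^\pm_0/2$ replaces $u^\pm_0$ at no extra cost. These are exactly the inputs needed in Sec.~\ref{sub:hadamard}. The result is $\frac12H_2(Z_0,\dots,Z_3)^T/s^0_n$, which is eq.~(\ref{eq:spec}) because $s^2_n=2s^0_n$.

\subsection{New scaled DCT-III algorithm}

Algorithm~\ref{alg:sdct} applies the same butterfly to the decomposition (\ref{eq:splitC}). Its scale is
\[
s^C_1=1,\qquad s^C_n(\varphi)=s^0_{n/4}(4\theta)\cos\theta .
\]
Since $s^0_{n/4}$ is real, the real and imaginary parts of $\hat Z$ are scaled by the same $\rho'$. Induction and eq.~(\ref{eq:bfscale}) then show that the routine returns $C/s^C_n$. This completes the proof that Algorithm~\ref{alg:dctiv} computes the DCT-IV.

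\begin{algorithm}
\begin{algorithmic}
\item[\textbf{function}] $\hat X\leftarrow\sdct_n(y)$:
\STATE form $a,b,z$ by eq.~(\ref{eq:splitC})
\STATE $\hat A\leftarrow\sdct_{n/4}(a)$;\quad $\hat B\leftarrow\sdct_{n/4}(b)$
\STATE $\hat Z\leftarrow\sdft^0_{n/4}(z)$;\quad $\hat P\leftarrow\Re\hat Z$;\quad $\hat Q\leftarrow-\Im\hat Z$
\FOR{$\theta\in\Theta_n$}
\STATE apply eqs.~(\ref{eq:bf1}--\ref{eq:bf2}) with $\rho=s^C_{n/4}(4\theta)$ and $\rho'=s^0_{n/4}(4\theta)$
\ENDFOR
\end{algorithmic}
\caption{\label{alg:sdct}Scaled DCT-III for $n\ge4$. For $n=1$ the routine returns $y_0$.}
\end{algorithm}

The case $N=4$ is short enough to write out. With $c=\cos\frac\pi8$ and $t=\tan\frac\pi8$, compute
\begin{gather*}
y_1=x_0+x_1,\quad y_2=x_1+x_2,\quad y_3=x_2+x_3,\\
u^\pm=\frac{x_0}{c}\pm\frac{y_2}{\sqrt2\,c},\quad v^+=y_1+ty_3,\quad v^-=y_3-ty_1 .
\end{gather*}
For $k=0,1,2,3$, the output $C^{\mathrm{IV}}_k$ is $c/\bigl(2\cos\frac{(2k+1)\pi}{16}\bigr)$ times
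\[
u^++v^+,\quad u^--v^-,\quad u^-+v^-,\quad u^+-v^+,
\]
respectively. This takes 8 multiplications and 11 additions.

\section{Flop counts for the subtransforms and DCT-IV\label{sec:counts}}

Let $T_h(n)$ be the flop count of $\sdft^h_n$. The base cases are
\[
T_0(1)=0,\qquad T_1(1)=4,\qquad T_2(1)=16 .
\]
For $h\le1$ and $n\ge4$, each sequence needs $n/2$ flops to form $b$ and $24\cdot n/4=6n$ flops in the butterflies. For $h=2$, omitting eq.~(\ref{eq:bf2}) saves $2n$ flops in each of the four runs, while the 23-flop circuit is used four times for each $\theta$, or $n$ times in all. Hence, for $n\ge4$,
\begin{equation}
\begin{aligned}
T_0(n)&=2T_0(n/4)+T_1(n/4)+13n/2,\\
T_1(n)&=2T_1(n/4)+T_2(n/4)+13n,\\
T_2(n)&=4T_0(n)+15n .
\end{aligned}
\label{eq:rec}
\end{equation}
In particular $T_0(4)=30$, $T_1(4)=76$ and $T_0(16)=240$.

Subtracting twice the first line from the second, and then using the third, we find for $n\ge16$ that
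\[
T_1(n)-2T_0(n)=T_2(n/4)-4T_0(n/4)=15n/4 .
\]
For $n\ge64$ the first line therefore becomes $T_0(n)=4T_0(n/4)+\frac{119}{16}n$. Starting from $T_0(16)=240$, this gives
\begin{equation}
T_0(n)=\frac{119}{32}n\log_2n+\frac n8\qquad(n\ge16).
\label{eq:T0}
\end{equation}

Algorithm~\ref{alg:sdct} spends $n/4-1$ additions on $b$ and $3n$ flops in its butterflies. So $T_C(1)=0$ and
\[
T_C(n)=2T_C(n/4)+T_0(n/4)+13n/4-1,
\]
whence $T_C(4)=12$ and $T_C(16)=105$. For $n\ge16$ the solution is
\begin{equation}
T_C(n)=\frac{119}{64}n\log_2n-\frac78n-\frac14\sqrt n+1 .
\label{eq:TC}
\end{equation}
Indeed, this is correct at $n=16$. For $n\ge64$, substitute it and eq.~(\ref{eq:T0}) into the right side of the recurrence. The terms in $n\log_2n$ and $\sqrt n$ and the constant are reproduced, and the coefficient of $n$ is $-\frac{119}{32}-\frac7{16}+\frac1{32}+\frac{13}4=-\frac78$.

Inserting eqs.~(\ref{eq:T0}) and (\ref{eq:TC}) into eqs.~(\ref{eq:Feven}) and (\ref{eq:Fodd}) proves the count (\ref{eq:main}). The smaller sizes are $F(1)=1$, $F(2)=6$, $F(4)=19$ and $F(8)=54$.

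It remains to compare the two formulas for $N\ge16$. Put $L=\log_2N$ and $\Delta=F_{\mathrm{SJ}}(N)-F(N)$. For even $L\ge4$,
\[
\Delta=\frac{17}{576}NL+\frac{5}{216}N+\frac{\sqrt N}{4}+\frac{2L}{9}-\frac4{27}>0 .
\]
For odd $L\ge5$,
\[
\Delta=\frac{N(51L-95)}{1728}-\frac{2L}{9}+\frac4{27}.
\]
Here $N\ge32$ and $51L-95\ge32L$, so the first term is at least $16L/27$, and again $\Delta>0$.

The two sources of savings can be separated. If the 23-flop circuit is replaced by the usual 24 additions, with no halved constants, then $15n$ in eq.~(\ref{eq:rec}) becomes $16n$. The same calculation gives $T_0(n)=\frac{15}4n\log_2n$, and for $N$ a power of four the DCT-IV takes $\frac{15}8N\log_2N+N$ flops. Each radix-4 level has $N$ multiplications, so this total consists of $\frac12N\log_2N+N$ multiplications and $\frac{11}8N\log_2N$ additions. The 23-flop circuit is first used at $N=128$.

\section{A variant with logarithmic error growth\label{sec:accuracy}}

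We use the standard model of floating-point arithmetic, without overflow or underflow, in which each operation and each stored constant has relative error at most $\eta$. For every $\varepsilon>0$ we construct DCT-IV algorithms, one for each power of two $N\ge2$, with the following properties.
\begin{enumerate}
\item They take at most $(\frac{119}{64}+\varepsilon)N\log_2N+O_\varepsilon(N)$ flops.
\item They take fewer than $F_{\mathrm{SJ}}(N)$ flops for $N=4$ and for all $N\ge16$.
\item If $\eta\log_2N\le1$, the relative error of the output in the Euclidean norm is at most $c_\varepsilon\eta\log_2N$, where $c_\varepsilon$ depends only on $\varepsilon$.
\end{enumerate}
The construction confines the secants to blocks of fixed size.

Fix a power of four $K\ge16$. We use eq.~(\ref{eq:viaZ}), which holds for either parity of $\log_2N$, and put $n=N/2$. The shifted DFT has the matrix $\mathcal F_n\Omega_n$, where $\mathcal F_n=(e^{2\pi ijk/n})$ and $\Omega_n=\operatorname{diag}(e^{i\pi j/(2n)})$. The Cooley--Tukey factorization \cite{Cooley65} writes $\mathcal F_n$ as $\lfloor\log_Kn\rfloor$ stages of parallel copies of $\mathcal F_K$ and fewer than $\log_2K$ stages of copies of $\mathcal F_2$, separated by permutations and unitary diagonal matrices.

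Let $E$ be the matrix of $\sdft^0_K$, with its outputs in order of frequency, and let $S$ be the diagonal matrix of its scales. Then $\mathcal F_K=SE\Omega_K^{-1}$. Make this substitution in every radix-$K$ stage, and merge all diagonal matrices that are not separated by a stage. By eq.~(\ref{eq:T0}), a radix-$K$ stage and the complex diagonal after it cost at most
\[
\frac nKT_0(K)+6n=n\left(\frac{119}{32}\log_2K+\frac{49}8\right)
\]
flops. Everything else costs $O_K(N)$, so the total is at most
\begin{equation}
\left(\frac{119}{64}+\frac{49}{16\log_2K}\right)N\log_2N+O_K(N).
\label{eq:blocked}
\end{equation}

The error analysis is the usual one for a factored transform \cite{Gentleman66}. Regard complex vectors as real vectors of twice the length. Counting the stages, the diagonals and eq.~(\ref{eq:viaZ}), the computation has at most $2\log_2N$ steps $w_m=M_mw_{m-1}$. The last step is orthogonal, because outputs $k$ and $N-1-k$ use the same value of $Z$ with phases that differ by $\pi/2$. Let $D_m$ be the diagonal matrix made of copies of $S$ if step $m$ is a radix-$K$ stage, and the identity otherwise, with $D_0=I$. Then $D_mM_mD_{m-1}^{-1}$ is an orthogonal matrix times $1$, $\sqrt2$ or $\sqrt K$, and the norms of $D_m^{\pm1}$ are bounded in terms of $K$.

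Each step consists of disjoint circuits whose sizes and constants are bounded in terms of $K$. An output of such a circuit is a sum over boundedly many paths, and rounding multiplies each term by boundedly many factors within $\eta$ of $1$. The computed vectors $\tilde w_m$ therefore satisfy
\[
\|\tilde w_m-M_m\tilde w_{m-1}\|\le c\,\eta\,\|\tilde w_{m-1}\|
\]
with $c=c(K)$. For a nonzero input, put
\[
\delta_m=\frac{\|D_m(\tilde w_m-w_m)\|}{\|D_mw_m\|}.
\]
Then $\delta_0=0$ and $\delta_m\le\delta_{m-1}+c'\eta(1+\delta_{m-1})$ with $c'=c'(K)$. When $\eta\log_2N\le1$, the final relative error is consequently at most
\[
(1+c'\eta)^{2\log_2N}-1\le(e^{2c'}-1)\,\eta\log_2N .
\]

Now choose $K$ so that $49/(16\log_2K)$ is smaller than both $\varepsilon$ and $\frac{17}{9}-\frac{119}{64}=\frac{17}{576}$. Then eq.~(\ref{eq:blocked}) is below $F_{\mathrm{SJ}}(N)$ for all $N$ from some $N_0$ on. For $N<N_0$ use Algorithm~\ref{alg:dctiv}. These are finitely many fixed circuits for multiples of orthogonal matrices, so by the same path argument their relative errors are $O_\varepsilon(\eta)$. All three properties follow.

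This choice requires $K>2^{103}$. The result shows that logarithmic error growth is compatible with the lower counts, but it gives no useful error estimate at practical sizes.

\section{DST-IV and MDCT from DCT-IV}

The reductions in this section are standard \cite{Chan90,Malvar90,SJ}. The DST-IV is eq.~(\ref{eq:dctiv}) with the cosine replaced by a sine. Because $\sin[\pi(j+\frac12)-\xi]=(-1)^j\cos\xi$, its output $N-1-k$ is output $k$ of the DCT-IV of the sequence $(-1)^jx_j$. It therefore takes $F(N)$ flops.

For the MDCT, let $N\ge2$ and let $\kappa_{j,k}$ denote the cosine in eq.~(\ref{eq:dctiv}), now for any integer $j$. The MDCT of $2N$ inputs is
\[
C^{\mathrm M}_k=\sum_{j=0}^{2N-1}x_j\,\kappa_{j+N/2,k},\qquad0\le k<N .
\]
From $\kappa_{2N-1-j,k}=\kappa_{2N+j,k}=-\kappa_{j,k}$ we see that this is the DCT-IV of
\[
\tilde x_j=\begin{cases}
-x_{3N/2-1-j}-x_{3N/2+j},&0\le j<N/2,\\
-x_{3N/2-1-j}+x_{j-N/2},&N/2\le j<N.
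\end{cases}
\]
Its cost is thus $F(N)+N$. The inverse MDCT is the transposed map. By the same symmetries and $\kappa_{j,k}=\kappa_{k,j}$, each of its $2N$ outputs is, up to sign, an output of one DCT-IV of size $N$, so it takes $F(N)$ flops. For all three transforms, the saving over \cite{SJ} is $F_{\mathrm{SJ}}(N)-F(N)$.

\section{DFT from DCT-IV}

The classical decompositions of \cite{Vetterli84,Wang85} carry the savings back to the DFT. In a DCT-III of size $N$, the even-indexed inputs contribute a DCT-III of size $N/2$, and the odd-indexed inputs contribute a DCT-IV of size $N/2$. Outputs $k$ and $N-1-k$ are the sum and difference of these contributions. The unscaled DCT-III can therefore be computed in $T_{\mathrm{III}}(N)$ flops, where $T_{\mathrm{III}}(1)=0$ and
\[
T_{\mathrm{III}}(N)=T_{\mathrm{III}}(N/2)+F(N/2)+N .
\]
For $N=2,4,\dots,64$ the values are $3$, $13$, $40$, $110$, $278$ and $678$.

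Now consider a complex DFT of length $N=4n$. With $2N$ flops, form the sums $x_j+x_{j+2n}$ and the differences $d_j=x_j-x_{j+2n}$. The even-indexed outputs are a DFT of length $N/2$ of the sums. For $0\le k<n$ and $\varphi=(2k+1)\pi/(2n)$, the outputs with indices $\pm(2k+1)$ are $U\mp iV$, where
\begin{align*}
U&=d_0+\sum_{j=1}^{n-1}(d_j-d_{2n-j})\cos j\varphi,\\
V&=d_n\sin n\varphi+\sum_{j=1}^{n-1}(d_j+d_{2n-j})\sin j\varphi .
\end{align*}
Since $\sin(n-j)\varphi=(-1)^k\cos j\varphi$, both are DCT-IIIs of complex data, up to signs and the order of the inputs. Preparing their inputs takes $4n-4$ flops, and forming $U\mp iV$ takes $4n$. Thus $T_{\mathrm{DFT}}(2)=4$ and
\[
T_{\mathrm{DFT}}(N)=T_{\mathrm{DFT}}(N/2)+4T_{\mathrm{III}}(N/4)+4N-4 .
\]
Summing the two recurrences gives $T_{\mathrm{III}}(N)=\frac{119}{64}N\log_2N+O(N)$ and $T_{\mathrm{DFT}}(N)=\frac{119}{32}N\log_2N+O(N)$. For $N=32$, $64$, $128$ and $256$, the DFT takes $452$, $1144$, $2764$ and $6496$ flops. The corresponding counts of Johnson and Frigo \cite{Johnson07} are $456$, $1152$, $2792$ and $6552$.

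\section{Concluding remarks}

Using a tangent and a secant in the same radix-4 step lowers the exact flop counts of the DCT-IV, DST-IV, MDCT and inverse MDCT at size $4$ and at every power of two from $16$ on. We have no matching lower bounds, and $N=8$ is an obvious place to look for a further saving. Nor do we know the size at which the $O(N\sqrt{\log N})$ circuits first overtake eq.~(\ref{eq:main}). We have not measured running times or rounding errors. For applications, the most useful next step would be to learn whether similar counts can be reached at moderate sizes without dividing by small cosines.

\begin{thebibliography}{99}

\bibitem{Wang85}
Z.~Wang, ``On computing the discrete Fourier and cosine transforms,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~33, pp.~1341--1344, 1985.

\bibitem{Chan90}
S.~C. Chan and K.~L. Ho, ``Direct methods for computing discrete sinusoidal transforms,'' \emph{IEE Proc. F}, vol.~137, pp.~433--442, 1990.

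\bibitem{Kok97}
C.~W. Kok, ``Fast algorithm for computing discrete cosine transform,'' \emph{IEEE Trans. Signal Process.}, vol.~45, pp.~757--760, 1997.

\bibitem{SJ}
X.~Shao and S.~G. Johnson, ``Type-IV DCT, DST, and MDCT algorithms with reduced numbers of arithmetic operations,'' \emph{Signal Process.}, vol.~88, pp.~1313--1326, 2008; arXiv:0708.4399.

\bibitem{Johnson07}
S.~G. Johnson and M.~Frigo, ``A modified split-radix FFT with fewer arithmetic operations,'' \emph{IEEE Trans. Signal Process.}, vol.~55, pp.~111--119, 2007.

\bibitem{Lundy07}
T.~Lundy and J.~Van Buskirk, ``A new matrix approach to real FFTs and convolutions of length $2^k$,'' \emph{Computing}, vol.~80, pp.~23--45, 2007.

\bibitem{Bernstein07}
D.~J. Bernstein, ``The tangent FFT,'' in \emph{Proc. AAECC-17}, Lecture Notes in Comput. Sci., vol.~4851, 2007, pp.~291--300.

\bibitem{Sergeev17}
I.~S. Sergeev, ``On the real complexity of a complex DFT,'' \emph{Probl. Inf. Transm.}, vol.~53, pp.~284--293, 2017.

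\bibitem{AR}
J.~Alman and K.~Rao, ``Faster Walsh-Hadamard and discrete Fourier transforms from matrix non-rigidity,'' in \emph{Proc. 55th ACM STOC}, 2023; arXiv:2211.06459.

\bibitem{OpenAI26}
OpenAI, ``An explicit power saving for the exact discrete Fourier transform,'' preprint, github.com/openai/math, Sept. 2026.

\bibitem{Ye26}
L.~Ye, ``Depth--size tradeoffs for the Walsh--Hadamard transform,'' arXiv:2612.27217, 2026.

\bibitem{Rader76}
C.~M. Rader and N.~M. Brenner, ``A new principle for fast Fourier transformation,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~24, pp.~264--266, 1976.

\bibitem{Lee84}
B.~G. Lee, ``A new algorithm to compute the discrete cosine transform,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~32, pp.~1243--1245, 1984.

\bibitem{Kamar89}
I.~Kamar and Y.~Elcherif, ``Conjugate pair fast Fourier transform,'' \emph{Electron. Lett.}, vol.~25, pp.~324--325, 1989.

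\bibitem{Duhamel91}
P.~Duhamel, Y.~Mahieux, and J.~P. Petit, ``A fast algorithm for the implementation of filter banks based on time domain aliasing cancellation,'' in \emph{Proc. IEEE ICASSP}, 1991, pp.~2209--2212.

\bibitem{Cooley65}
J.~W. Cooley and J.~W. Tukey, ``An algorithm for the machine calculation of complex Fourier series,'' \emph{Math. Comp.}, vol.~19, pp.~297--301, 1965.

\bibitem{Gentleman66}
W.~M. Gentleman and G.~Sande, ``Fast Fourier transforms---for fun and profit,'' in \emph{Proc. AFIPS}, vol.~29, 1966, pp.~563--578.

\bibitem{Malvar90}
H.~S. Malvar, ``Lapped transforms for efficient transform/subband coding,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~38, pp.~969--978, 1990.

\bibitem{Vetterli84}
M.~Vetterli and H.~J. Nussbaumer, ``Simple FFT and DCT algorithms with reduced number of operations,'' \emph{Signal Process.}, vol.~6, pp.~267--278, 1984.

\end{thebibliography}

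\end{document}
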